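# A Trichotomy for the Size of ABox Modules in $\mathcal{SHI}$ Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

An ABox module is a part of the data that preserves what an ontology entails about a given individual. We determine how small such modules can be made. Fix a $\mathcal{SHI}$ TBox, a finite data signature and a concept name. Over consistent ABoxes with $n$ individuals, consider the smallest module that preserves the membership of one individual in that concept. Its worst-case size is $O(1)$, $\Theta(n)$ or $\Theta(n^2)$, and it is decidable which case holds. This covers intractable as well as tractable queries. In the first two cases, a module of size $O(n)$ can be extracted in polynomial time with a reasoner that is called only on ABoxes of size $O(n)$. Unless NP = RP, these calls cannot be avoided in general. The trichotomy fails for $\mathcal{SHIQ}$, where we give a query with module size $\Theta(n^{3/2})$.

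*Keywords:* Ontology, Reasoning, ABox Module, Constraint Satisfaction, $\mathcal{SHI}$

## 1. Introduction

A description logic (DL) ontology has two parts: a TBox, which states general knowledge, and an ABox, which records data about individuals. In data-intensive applications the TBox is small and stable, while the ABox is very large. The basic reasoning task is *instance checking*, which asks whether a given individual must belong to a given concept. For expressive DLs it can be coNP-hard in the size of the ABox alone.

One response is to give the reasoner less data. Guo and Heflin (2006) and Wandelt and Möller (2012) divide the ABox into parts that are processed separately. Xu et al. (2013) define an *ABox module* as a subset that retains all facts about chosen individuals. Most of the modules they extract are tiny, but some contain almost half of the ABox. They attribute this partly to their approximations and partly to the ontologies themselves. This raises the question of how large a module an ontology really requires.

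For illustration, take the axiom $\exists r.C\sqsubseteq C$. However dense the data, a single path explains why an individual belongs to $C$, so $O(n)$ assertions suffice for $n$ individuals. Now take a TBox that places each individual in one of three compartments and keeps related individuals apart. An entailment may then rest on a graph that is not 3-colourable, and $\Omega(n^2)$ of its edges may be indispensable. Since $\mathcal{SHI}$ can express every finite constraint satisfaction problem (CSP) with binary relations, one might expect many growth rates between these two.

In this paper we show that there are none. The contributions are the following, all for a fixed query and consistent ABoxes.

1. For every $\mathcal{SHI}$ instance query, the worst-case size of a smallest module is $O(1)$, $\Theta(n)$ or $\Theta(n^2)$, and the case is decidable (Theorem 3.1). Quadratic size has a single cause, which we call a *switch*.
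2. Without a switch, a linear module can be extracted in polynomial time using reasoner calls on ABoxes of linear size. There is such a query for which polynomial time alone cannot achieve size $O(n^{2-\varepsilon})$, unless NP = RP (Theorem 4.10).
3. Equality between individuals breaks the trichotomy: a $\mathcal{SHIQ}$ query has module size $\Theta(n^{3/2})$ (Theorem 5.1).

The main difficulty is the linear upper bound. It applies to some coNP-hard queries, so it cannot rely on the algebraic identities that characterize tractable CSPs. We derive it from a solvability theorem for arbitrary finite idempotent algebras (Proposition 4.8).

## 2. Preliminaries

### 2.1 Description Logics $\mathcal{SHI}$ and $\mathcal{SHIQ}$

We use the standard syntax and semantics (Baader et al., 2007), without the unique name assumption. $\mathcal{SHI}$ extends $\mathcal{ALC}$ by inverse roles, role inclusions and transitive roles. $\mathcal{SHIQ}$ adds qualified number restrictions.

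**Definition 2.1 (Query).** A query is a triple $q=(\mathcal T,\Sigma,C)$, where $\mathcal T$ is a satisfiable TBox, $\Sigma$ is a finite set of concept and role names, and $C$ is a concept name. An ABox for $q$ is a finite set of assertions $A(b)$ and $r(b,c)$ with $A,r\in\Sigma$.

Consistency and entailment always refer to $\mathcal T$. The size of an ABox is its number of assertions. We regard ABoxes as finite $\Sigma$-structures, possibly with isolated elements.

### 2.2 Other Definitions

All algebras are finite and *idempotent*: every operation satisfies $f(x,\dots,x)=x$. A *term* is a term operation of a fixed algebra $\mathbf A$. It also acts on subalgebras of powers of $\mathbf A$ and on their quotients. We write $B\le \mathbf A$ if $B$ is a subuniverse. Relations defined from subuniverses by conjunction, existential quantification and constants are again subuniverses.

A relation $S\subseteq B\times B'$ is *subdirect* if it projects onto both factors. We view it as a bipartite graph. If $E$ and $E'$ are the two sides of a connected component, then $E\times E'$ is a *block* of $S$. When $S$ is a subuniverse, so are $E$ and $E'$. The set of right neighbours of a set $U$ is denoted $U+S$.

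**Definition 2.2 (Absorbing, Projective, Inert).** Let $B$ be an algebra and $\emptyset\ne U\subseteq B$.

- $U$ is *absorbing* if it is a subuniverse and some term takes a value in $U$ whenever all but at most one of its arguments are in $U$.
- A *selector* $\xi$ assigns to each term $f$ an argument position $\xi(f)$. The set $U$ is *$\xi$-closed* if every $f$ takes a value in $U$ whenever its argument at $\xi(f)$ is in $U$. It is *projective* if it is $\xi$-closed for some $\xi$. Such a set is a subuniverse.
- $B$ is *inert* if it has no proper absorbing or projective subuniverse.

Absorbing and $\xi$-closed sets are preserved, with the same term or selector, by images and preimages under surjective homomorphisms. They are also preserved by nonempty intersection with a subalgebra. In particular they are preserved by $U\mapsto U+S$ for a subdirect subuniverse $S$, and quotients of inert algebras are inert. A nonempty intersection of $\xi$-closed sets is $\xi$-closed.

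## 3. Definition of Module Size

**Definition 3.1 (Module Size).** Let $q=(\mathcal T,\Sigma,C)$, let $\mathcal A$ be a consistent ABox, and let $a$ be an individual. A set $\mathcal M\subseteq\mathcal A$ is a *$q$-module* for $a$ if $\mathcal M$ entails $C(a)$ whenever $\mathcal A$ does. We write $m_q(n)$ for the least $m$ such that every consistent ABox with at most $n$ individuals has, for each individual, a $q$-module of size at most $m$.

Equivalently, $m_q(n)$ is the largest size of a *justification* on at most $n$ individuals, that is, of a consistent ABox that is minimal with the property of entailing some $C(a)$.

**Theorem 3.1.** *For every $\mathcal{SHI}$ query $q$, the function $m_q(n)$ is $O(1)$, $\Theta(n)$ or $\Theta(n^2)$, and it is decidable which case holds. In the first two cases, any $k$ individuals of a justification span $O(k)$ of its role assertions. In the third case, instance checking for $q$ is coNP-hard. The constants depend only on $q$.*

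The modules of Xu et al. preserve all atomic class assertions about an individual, together with its role assertions. The gap carries over to them.

**Corollary 3.2.** *Fix a $\mathcal{SHI}$ TBox and $\Sigma$. Over consistent ABoxes with $n$ individuals, consider the smallest subset preserving all atomic class assertions about $a$ and all role assertions between $a$ and other individuals. Its worst-case size is $O(n)$ or $\Theta(n^2)$.*

*Proof.* Such a subset is a $q$-module for each of the finitely many relevant concept names, and a union of such modules preserves the class assertions. A role assertion between $a$ and another individual follows either from one assertion at $a$ or from a path of subroles of one transitive role (Xu et al., 2013, Section 4.2). So it suffices to add the assertions at $a$ and one search tree from $a$ for each transitive role and its inverse. These are $O(n)$ assertions. ∎

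## 4. ABox Modules in $\mathcal{SHI}$ Ontologies

### 4.1 Strategy

We first translate a query into CSPs. From a $\mathcal{SHI}$ query one can compute a finite $\Sigma$-structure $\mathfrak B$ of types, and a set $N$ of its elements, with two properties (Lutz and Wolter, 2017; Bienvenu et al., 2014):

- An ABox is consistent iff it has a homomorphism to $\mathfrak B$.
- It fails to entail $C(a)$ iff some such homomorphism maps $a$ into $N$.

To account for the restriction to consistent ABoxes, we use the exponential structure $\mathfrak B^{\mathfrak B}$. Its elements are all maps from $\mathfrak B$ to itself. A tuple of maps belongs to a relation if, applied coordinatewise, it sends that relation of $\mathfrak B$ into itself. Homomorphisms $X\to\mathfrak B^{\mathfrak B}$ then correspond to homomorphisms $X\times\mathfrak B\to\mathfrak B$.

**Definition 4.1 (Template).** For $\tau\in\mathfrak B$, preorder the rooted structures $(\mathfrak B^{\mathfrak B},g)$ with $g(\tau)\in N$ by root-preserving homomorphisms. Take one core from each maximal equivalence class. These rooted cores $(\Gamma,\rho)$ are the *$\tau$-templates* of $q$.

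Let $\Gamma$ be any finite $\Sigma$-structure. A *$\Gamma$-instance* is a finite $\Sigma$-structure containing $\Gamma$. A *solution* is a homomorphism to $\Gamma$ that is the identity on $\Gamma$. For a template $(\Gamma,\rho)$ and an ABox $\mathcal M$ with individual $a$, let $\mathcal M^\Gamma$ be the disjoint union of $\mathcal M$ and $\Gamma$ with $a$ and $\rho$ identified.

**Proposition 4.1.**

1. *For every consistent $\mathcal A$ and every $a$ there is a $\tau$ such that a subset $\mathcal M\subseteq\mathcal A$ entails $C(a)$ iff $\mathcal M^\Gamma$ is unsolvable for all $\tau$-templates $\Gamma$.*
2. *Let $(\Gamma,\rho)$ be a $\tau$-template and $X$ a $\Gamma$-instance. The ABox $X\times\mathfrak B$ is consistent, and it entails $C((\rho,\tau))$ iff $X$ is unsolvable. In that case, a $q$-module of size $k$ for $(\rho,\tau)$ yields an unsolvable subinstance with at most $k$ assertions outside $\Gamma$.*

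*Proof.* By construction, $X\times\mathfrak B$ fails to entail $C((x,\tau))$ iff $(X,x)$ maps to a $\tau$-template.

For (1), let $\tau$ be the image of $a$ under a homomorphism $\mathcal A\to\mathfrak B$. Then $(\mathcal M,a)$ and $(\mathcal M\times\mathfrak B,(a,\tau))$ are homomorphically equivalent, and the claim follows.

For (2), the projection to $\mathfrak B$ shows consistency. If $(X,\rho)$ maps to a $\tau$-template, then by maximality this template is $\Gamma$. The map restricts to an automorphism of the core $\Gamma$, and composing with its inverse gives a solution. The converse is immediate. Finally, project a module to $X$ and add $\Gamma$. The resulting subinstance $Y$ is unsolvable, because $Y\times\mathfrak B$ contains the module. ∎

The *algebra of $\Gamma$*, written $\mathbf A$, has as its terms all idempotent homomorphisms $\Gamma^k\to\Gamma$. The relations of $\Gamma$ and the solution sets of instances are subuniverses of powers of $\mathbf A$.

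Conversely, let $W$ be a nonempty $k$-ary relation on $\Gamma$. The power $\Gamma^W$ is an instance, with its diagonal as the copy of $\Gamma$. The values of its solutions at the $k$ coordinate functions form the subuniverse generated by $W$. This standard construction provides a *gadget* for every subuniverse, and a test for being one.

**Definition 4.2 (Switch).** A switch of $r\le\mathbf A^2$ consists of subuniverses $B,B'\le\mathbf A$ and projective subuniverses $P$ of $B$ and $P'$ of $B'$ such that:

1. $r\cap(P\times P')=\emptyset$;
2. some path in the bipartite graph $r\cap(B\times B')$ joins $P$ to $P'$.

A structure has a switch if one of its roles does.

We show that a switch in some template forces quadratic modules, and that otherwise linear modules suffice.

### 4.2 Templates with a Switch

Write $\mathrm{OR}_k(P,B)=B^k\setminus(B\setminus P)^k$. A *short switch* of $r$ consists of sets $P\subseteq B$ and $P'\subseteq B'$ such that:

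- $r\cap(P\times P')=\emptyset$;
- $\mathrm{OR}_3(P,B)$ and $\mathrm{OR}_2(P',B')$ are subuniverses;
- $(p,z'),(z,z'),(z,p')\in r$ for some $p\in P$, $p'\in P'$, $z\in B$ and $z'\in B'$.

The existence of a short switch is decidable.

**Proposition 4.2.** *A role with a switch has a short switch. If a template of $q$ has a short switch, then $m_q(n)=\Theta(n^2)$ and instance checking for $q$ is coNP-hard.*

*Proof.* Given a switch, let $S=r\cap(B\times B')$. Restrict $B,B',P,P'$ to the projections of $S$, so that $S$ is subdirect. While the distance from $P$ to $P'$ exceeds three, replace $P$ by the projective set $P+S+S^{-1}$. This lowers the distance by two. At distance three we obtain $p,z',z,p'$. Both OR relations are subuniverses by projectivity.

Now assume a short switch, and let $G$ be a graph with arbitrarily oriented edges. For each vertex $w$ and colour $c\in\{1,2,3\}$, take variables $x_{wc},y_{wc},\bar y_{wc}$ and impose:

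- $\mathrm{OR}_3(P,B)$ on $(x_{w1},x_{w2},x_{w3})$ and $\mathrm{OR}_2(P',B')$ on $(y_{wc},\bar y_{wc})$, by gadgets;
- the assertion $r(x_{wc},\bar y_{wc})$;
- the assertion $r(x_{wc},y_{w'c})$ for every edge $ww'$.

The instance has $O(|V(G)|)$ elements. In a solution, $x_{wc}\in P$ implies $y_{wc}\in P'$. So choosing for each $w$ a colour $c$ with $x_{wc}\in P$ colours $G$ properly. Conversely, a proper colouring gives a solution: set $(x_{wc},y_{wc},\bar y_{wc})$ to $(p,p',z')$ if $w$ has colour $c$, and to $(z,z',p')$ otherwise. With Proposition 4.1(2), this proves coNP-hardness.

For the size bound we use the graph of Toft (1970). Take two cycles of odd length $k$, attach a pendant vertex to every cycle vertex, and add all $k^2$ edges between the two sets of pendant vertices. In a 3-colouring each set would need two colours, and the sets can share none. So there is no 3-colouring.

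If one of the $k^2$ edges, say $uv$, is removed, give $u$ and $v$ colour 3. Give the other pendant vertices colour 1 on one side and colour 2 on the other. This extends to both cycles. Hence every unsolvable subinstance keeps an assertion for each of the $k^2$ edges, and Proposition 4.1(2) gives $m_q(n)=\Omega(n^2)$. The matching upper bound is trivial. ∎

### 4.3 Inert Algebras

The next proposition is a form of the absorption theorem of Barto and Kozik (2012). We include the short proof.

**Proposition 4.3.** *If $B$ and $B'$ are inert and $S\le B\times B'$ is subdirect and connected, then $S=B\times B'$.*

*Proof.* There is a term $f$ with $f(B',\dots,b,\dots,B')=B'$ for every $b\in B'$ and every position. Indeed, for each nonempty $W\subsetneq B'$, some term $g_W$ has $g_W(B',\dots,W,\dots,B')\not\subseteq W$ at every position. Replacing $f$ by $g_W(f,\dots,f)$ on disjoint variables shrinks none of the sets $f(B',\dots,b,\dots,B')$, and enlarges those equal to $W$. Running through all $W$ a total of $|B'|$ times gives the required term.

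Let $\sigma\le B_0\times B'$ be subdirect, where $B_0\in\{B,B'\}$. If some element of $B_0$ is related to all of $B'$, then the set of such elements absorbs $B_0$ by $f$. In that case $\sigma$ is full.

Next, $\sigma$ is full as soon as any two elements of $B'$ have a common neighbour. Otherwise, let $c_1,\dots,c_k$ be a smallest set without a common neighbour, so that $k\ge3$. Consider the relation "$y,y',c_3,\dots,c_k$ have a common neighbour" on $B'$. It is a reflexive subuniverse, relates $c_3$ to everything, and omits $(c_1,c_2)$. This contradicts the previous paragraph.

Finally, let $\sigma$ relate the elements of $B'$ that have a common $S$-neighbour. All large powers of $\sigma$ are full, and fullness of $\sigma^{2j}$ implies that of $\sigma^j$. So $\sigma$ is full, and hence so is $S$. ∎

**Proposition 4.4.** *Let $S\le E\times E'$ be subdirect and connected. There are $Z$ and $Z'$ with $Z\times Z'\subseteq S$ that arise from $E$ and $E'$ by repeatedly passing to absorbing or projective subuniverses.*

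*Proof.* We use induction on $|E|+|E'|$. If both sides are inert, apply Proposition 4.3. Otherwise, by symmetry, $E$ has a proper absorbing or projective subuniverse $U$. Then $S_1=S\cap(U\times E')$ is of the same kind in $S$.

Let $S_2$ be a connected component of $S_1$. Apply a term to arguments each of which ranges over $S$ or over $S_2$. The resulting set of pairs contains $S_2$. It is also connected, being the image of a product of connected bipartite graphs. So if it lies in $S_1$, it equals $S_2$. Thus $S_2$ is absorbing or projective in $S$, and so are its projections in $E$ and $E'$. Apply the induction hypothesis to $S_2$. ∎

A relation is *irredundant* if no projection to two of its coordinates is the graph of a bijection. We use three published facts about a finite idempotent algebra $Q$.

- If a power of $Q$ has a proper subdirect irredundant subuniverse, then $Q^2$ has one or $Q$ is abelian (Barto et al., 2021, Theorem 4.7 and Proposition 4.8).
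- If $Q$ is simple and abelian, its proper subalgebras are singletons (Valeriote, 1990).
- If $Q$ is abelian and Taylor, it is an affine module (Hobby and McKenzie, 1988; see Barto et al., 2021, Theorem 3.4). Here $Q$ is Taylor iff no quotient of a subalgebra has two elements and only projections as terms (see Zhuk, 2024, Corollary 3).

**Proposition 4.5.** *Let $Q$ be simple and inert, with $|Q|\ge2$. Then one of the following holds.*

*(a) Every subalgebra of a finite power of $Q$ is inert.*

*(b) There are a term $f$ and elements $c_1,\dots,c_k,c$ such that $f(u)=c$ whenever $u$ differs from $(c_1,\dots,c_k)$ in at most one position.*

*Proof.* Suppose that some power has a proper subdirect irredundant subuniverse. A binary one would be connected by simplicity, contrary to Proposition 4.3. So $Q$ is abelian, and its proper subalgebras are singletons. A two-element algebra of projections is not inert, so $Q$ is Taylor and hence an affine module.

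Its terms have the form $\sum\lambda_ix_i$ with $\sum\lambda_i=1$, and the subuniverses of its powers are cosets. Let $U\le W$ be two of these, with $u\in U$ and $w\in W$. If $U$ absorbs $W$ by $\sum\lambda_ix_i$, then every $u+\lambda_i(w-u)$ lies in $U$, and summing gives $w\in U$. If $U$ is projective in $W$, then applying $x-y+z$ to $(u,u,w)$ or $(w,u,u)$ gives $w\in U$. So (a) holds.

Otherwise, let $(c_1,\dots,c_k)$ list each element of $Q$ three times. Let $I$ be the set of tuples that differ from it in at most one position. The tuples $(f(u))_{u\in I}$, for $k$-ary terms $f$, form a subdirect subuniverse of $Q^I$. It is irredundant, because for any $u,u'\in I$ every element of $Q$ occurs at a position where $u$ and $u'$ agree. It is therefore full and contains a constant tuple. So (b) holds. ∎

### 4.4 Balanced Systems

Fix an algebra $\mathbf A$, a finite set $V$ of variables, and finitely many *edges*. Each edge $e$ has ends $x_e,y_e\in V$ and a relation $r_e\le\mathbf A^2$.

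A *system* consists of a nonempty $R\le\mathbf A^V$, with domains $D_x=\mathrm{pr}_xR$, and of subuniverses $S_e\subseteq r_e$ that are subdirect in $D_{x_e}\times D_{y_e}$. It has two kinds of *links*:

- the *$R$-links* $\mathrm{pr}_{xy}R$, from $x$ to $y$;
- the *edge links* $S_e$, from $x_e$ to $y_e$, and their inverses.

A *path* is a sequence of consecutive links, and a *cycle* is a nonempty closed path. We use the same paths and cycles for different systems on the same variables and edges.

Let $\gamma$ be a cycle with links $L_m$ from $x_m$ to $x_{m+1}$, for $m\in\mathbb Z_\ell$. Its digraph $G_\gamma$ has a vertex $(m,a)$ on *level* $m$ for each $a\in D_{x_m}$. It has an arc $(m,a)\to(m+1,b)$ for each $(a,b)\in L_m$. By subdirectness, there are no sources or sinks. A *component* means a weakly connected component.

**Definition 4.3 (Balanced System).** A system is balanced if:

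- **(B1)** for every $t\in R$ and every edge $e$, the pair $(t(x_e),t(y_e))$ lies in a block of $S_e$;
- **(B2)** for every cycle $\gamma$, every component of $G_\gamma$ is strongly connected.

By (B1), the vertices $(m,t(x_m))$ of any $t\in R$ lie in one component. For the cycle $(S_e,S_e^{-1})$, the components correspond to the blocks of $S_e$.

A nonempty digraph with levels is *primitive* if, for some $n_0$, every vertex on level $m$ reaches every vertex on level $m'$ by walks of all lengths $n\ge n_0$ with $n\equiv m'-m\pmod\ell$. Levelwise products and homomorphic images of primitive digraphs are primitive.

**Proposition 4.6.**

1. *In a balanced system, all components of $G_\gamma$ are primitive.*
2. *Let $K_1,\dots,K_k$ be primitive, and let $H_j\subseteq K_j$ be nonempty subdigraphs without sources or sinks. Let $X\subseteq\prod_jK_j$ consist of the tuples of vertices, and the tuples of arcs, whose $j$-th entry is in $H_j$ for all but at most one $j$. Then $X$ is primitive.*

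*Proof.* (1) Let $d$ be the greatest common divisor of the numbers of rounds made by closed walks at $(m,a)$. In the digraph of $\gamma$ repeated $d$ times, $(m,a)$ and $(m+\ell,a)$ belong to one tuple of $R$, and so to one component. By (B2), a walk joins them. It projects to a closed walk at $(m,a)$ whose number of rounds is $1$ modulo $d$. Hence $d=1$, which gives primitivity.

(2) Let $n_0$ work for all $K_j$. From any vertex of $X$ we can reach $\prod_jH_j$ in $n_0$ steps, by steering the exceptional coordinate while the others stay in their $H_j$. The same holds backwards.

It remains to join $u,v\in\prod_jH_j$ by a walk of any length $n\ge kn_0$ with the correct residue. Coordinate $j$ first walks from $u_j$ inside $H_j$ for $(j-1)n_0$ steps. It then takes $n_0$ steps in $K_j$ to the start of an $H_j$-walk of length $n-jn_0$ that ends in $v_j$, and follows that walk. At most one coordinate is exceptional at any step. ∎

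We shall repeatedly replace a system by a smaller one, whose parts we mark with $\circ$. For a path $\pi$, let $a+\pi$ and $a+^\circ\pi$ be the sets of values reached from $a$ in the old and the new system.

**Proposition 4.7.** *Take a balanced system and a nonempty $R^\circ\le R$ such that every $S_e^\circ=S_e\cap(D^\circ_{x_e}\times D^\circ_{y_e})$ is subdirect. The new system is balanced if the following condition holds.*

$(*)$ *Let $E\times E'$ be a block of an edge link $L$ from $x$ to $y$. Let $\pi$ and $\pi'$ be paths ending in $x$ and $y$, and let $a$ and $a'$ be values in the new domains at their starts. Suppose that $a+\pi\supseteq E$ and $a'+\pi'\supseteq E'$, and that $a+^\circ\pi$ meets $E$ and $a'+^\circ\pi'$ meets $E'$. Then $L$ meets $(a+^\circ\pi)\times(a'+^\circ\pi')$.*

*Proof.* For (B1), let $t\in R^\circ$. Apply $(*)$ to $a=t(x_e)$ and $a'=t(y_e)$, with long paths that go back and forth along $e$. The resulting pair belongs to $S_e^\circ$ and connects $a$ with $a'$ in $S_e^\circ$.

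For (B2), fix $\gamma$ and write $G^\circ$ for its new digraph. Obtain $G^*$ from $G^\circ$ by completing every block of every edge link. This replaces each edge link $L$ by a long zigzag $L,L^{-1},\dots,L$, and it does not change the components.

By (B1), every tuple of $R^\circ$ traces a closed walk in $G^*$. Every arc of an $R$-link lies on such a walk. An arc $u\to v$ of a completed block also lies on a closed walk: from $v$, follow a tuple through $v$ until it returns to the block, cross over to a tuple through $u$, and follow that tuple to $u$. Hence the components of $G^*$ are strongly connected.

Suppose that some component of $G^\circ$ is not. It then contains distinct strong components $K^+$, which no arc leaves, and $K^-$, which no arc enters. Both contain cycles. Take a shortest $G^*$-walk from $K^+$ to $K^-$, and let $u\to v$ be its last arc. This is not an arc of $G^\circ$. It therefore lies in a completed block, and hence in an old block $E\times E'$ of an edge link $L$.

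Precede the walk by a long $G^\circ$-walk inside $K^+$, starting at a value $a$. Let $\pi$ be the path followed from $a$ to $u$, with zigzags written out. Then $a+^\circ\pi$ contains $u$, and it avoids $K^-$ because the walk was shortest. The old component is primitive, so $a+\pi$ is an entire level of it and contains $E$.

Similarly, follow a long $G^\circ$-walk inside $K^-$ from $v$ to a value $a'$, and let $\pi'$ be the reverse path. Then $a'+\pi'\supseteq E'$, and $a'+^\circ\pi'$ contains $v$ and lies in $K^-$. Now $(*)$ gives an arc of $G^\circ$ that enters $K^-$, a contradiction. ∎

We can now prove the central result.

**Proposition 4.8.** *Suppose that no $r_e$ has a switch. Then every balanced system has a tuple $t\in R$ with $(t(x_e),t(y_e))\in r_e$ for all $e$.*

*Proof.* If $|R|=1$, this follows from subdirectness. Otherwise, it suffices to construct a balanced system with $R^\circ\subsetneq R$.

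First add to each $S_e$ all pairs of $r_e$ that lie in its blocks. The result is a subuniverse, since the union of the blocks is defined by a zigzag. Blocks and components are unchanged, so the system remains balanced. Now $S_e$ and $r_e$ agree on every block.

**Case 1: some domain has a proper absorbing subuniverse.** Form a digraph on the pairs $(x,U)$, where $U$ is a proper absorbing subuniverse of $D_x$. For each link $L$ from $x$ to $y$ with $U+L\ne D_y$, draw an arc from $(x,U)$ to $(y,U+L)$. Let $\mathcal C$ be a strong component that no arc leaves.

Any two distinct members $(x,U),(y,U')$ of $\mathcal C$ lie on a closed walk. This walk gives a cycle $\gamma$ and sets with $U_m+L_m=U_{m+1}$. No arc of $G_\gamma$ leaves these sets, so by (B2) they form a union of components. Consequently, for $t\in R$,
$$t(x)\in U\iff t(y)\in U'.$$

Fix $(x,U)\in\mathcal C$ and let $R^\circ=\{t\in R:t(x)\in U\}$. Then $D_y^\circ=U'$ if $(y,U')\in\mathcal C$. If $y$ does not occur in $\mathcal C$, then $D_y^\circ=U+\mathrm{pr}_{xy}R=D_y$. For every link $L$ from $y$ to $z$, the set $D_y^\circ+L$ is therefore $D_z^\circ$ or $D_z$. So the restrictions $S_e^\circ$ to the new domains are subdirect.

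Let $U$ absorb $D_x$ by $f$. Then $R^\circ$ absorbs $R$ by $f$, and so every new link absorbs the old one by $f$. Let $K$ be a component of some $G_\gamma$ for which $H=K\cap G_\gamma^\circ$ is nonempty. Apply Proposition 4.6(2) with all $K_j=K$ and all $H_j=H$. Then $f(X)$ is a primitive subdigraph of $G_\gamma^\circ$, and it contains $H$ by idempotence. Thus the new vertices of each old component are strongly connected in $G_\gamma^\circ$. This gives both (B1) and (B2).

**Case 2: some domain has a proper $\xi$-closed subset.** Let $R^\circ$ be a minimal $\xi$-closed subset of $R$. It is proper. Each $D_x^\circ$ is a minimal $\xi$-closed subset of $D_x$, since a smaller one would pull back to a smaller subset of $R^\circ$.

Because $r_e$ has no switch, we have the following.

$(\dagger)$ If $E\times E'$ is a block of $S_e$, then any $\xi$-closed subsets of $E$ and $E'$ are joined by a pair of $S_e$.

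Write $x=x_e$ and $y=y_e$. Apply $(\dagger)$ in the block containing $(t(x),t(y))$, for some $t\in R^\circ$. It shows that $(D_x^\circ+S_e)\cap D_y^\circ$ is nonempty. This set is $\xi$-closed and so equals $D_y^\circ$. By symmetry, the restriction $S_e^\circ$ is subdirect.

Every new link is $\xi$-closed in the old one. Applying terms to walks from $a$ therefore shows that $a+^\circ\pi$ is $\xi$-closed in $a+\pi$. In the situation of $(*)$, the two reached sets thus have $\xi$-closed traces on $E$ and $E'$. So $(\dagger)$ gives $(*)$, and Proposition 4.7 applies.

**Case 3: all domains are inert.** Take a simple quotient $Q$, with $|Q|\ge2$, of a domain with more than one element. Let $\varphi:R\to Q$ be the induced surjection. The blocks of a subdirect subuniverse of $D_x\times Q$ partition $Q$ by a congruence. By simplicity and Proposition 4.3, such a subuniverse is either full or the graph of a homomorphism $D_x\to Q$.

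Apply this to $\{(t(x),\varphi(t)):t\in R\}$. Call $x$ *free* if this relation is full, and *tied* if it is the graph of a map $\varphi_x$.

For a link $L$ from $x$ to a tied $y$, apply it also to $\{(a,\varphi_y(b)):(a,b)\in L\}$. If this relation is full, call $L$ *mixing*. Otherwise it is the graph of a map $\psi$, and $\psi(a)=\varphi_y(b)$ throughout each block of $L$. Every pair $(t(x),t(y))$ lies in a block, so $x$ is tied and $\psi=\varphi_x$. In this case call $L$ *preserving*.

For $c\in Q$, let $R^c=\varphi^{-1}(c)$. Its domain at $x$ is $\varphi_x^{-1}(c)$ if $x$ is tied, and $D_x$ if $x$ is free. Every link into a tied variable is mixing or preserving, so the restrictions $S_e^c$ to these domains are subdirect. We obtain a system for each $c$, with digraphs $G_\gamma^c$. We now follow the two alternatives of Proposition 4.5.

**Case 3(a).** Take $R^\circ=R^c$ for any $c$. We verify $(*)$. Choose $Z\times Z'\subseteq L$ inside the block $E\times E'$ by Proposition 4.4.

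Let $W$ consist of all old walks along $\pi$ from $a$ into $E$, each equipped with a witnessing tuple of $R$ for every step along an $R$-link. This is a subalgebra of a power of $\mathbf A$, and its endpoint map is onto $E$. Let the homomorphism $\Phi:W\to Q^j$ list the $\varphi$-values of the witnesses and the $\varphi_x$-values at tied variables. The new walks are exactly those that can be equipped so that $\Phi=(c,\dots,c)$. By the hypothesis of $(*)$, this tuple lies in $\Phi(W)$.

Pull the chain from $E$ down to $Z$ back to $W$, and apply $\Phi$. This gives a chain of absorbing or projective subuniverses starting at $\Phi(W)$. All its members are inert, so the chain is constant. Hence $a+^\circ\pi$ meets $Z$. In the same way, $a'+^\circ\pi'$ meets $Z'$. This proves $(*)$, and Proposition 4.7 applies.

**Case 3(b).** Let $f,c_1,\dots,c_k,c$ be as in Proposition 4.5(b). Call $(t_1,\dots,t_k)\in R^k$ *admissible* if $t_j\in R^{c_j}$ for all but at most one $j$. Define admissible tuples over domains and links in the same way.

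Let $R^\circ$ and $S_e^\circ$ be generated by the values of $f$ on the admissible tuples over $R$ and $S_e$. Admissible tuples lift along projections. So every new domain and link is generated by the $f$-values of its own admissible tuples, and we have a system. Moreover, $R^\circ\subseteq R^c\ne R$.

Fix a cycle $\gamma$ and components $K_1,\dots,K_k$ of $G_\gamma$. The admissible part $X$ of $\prod_jK_j$ is empty or primitive, for one of two reasons.

- If all variables of $\gamma$ are tied and all its links are preserving, each $K_j$ lies in one $G_\gamma^{d}$ and misses the others. Then $X$ is empty or the whole product.
- Otherwise, every component meets every $G_\gamma^{d}$, either at a free variable or at the end of a mixing link. Then Proposition 4.6(2) applies with $H_j=K_j\cap G_\gamma^{c_j}$.

Every arc of $G_\gamma^\circ$ has the form $g(f(\alpha^1),\dots,f(\alpha^p))$, for a term $g$ and admissible tuples $\alpha^i$ of arcs. Each $\alpha^i$ lies in one of the digraphs just considered, say $X^i$. The arc thus lies in the image of $X^1\times\dots\times X^p$, which is a primitive subdigraph of $G_\gamma^\circ$. This proves (B2).

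For (B1), write $t\in R^\circ$ as $g(f(t^1),\dots,f(t^p))$ with admissible $t^i$, and take $\gamma=(S_e,S_e^{-1})$. By the old (B1), the values of $t^i$ at $x_e$ and at $y_e$ are two vertices of one $X^i$. So $t(x_e)$ and $t(y_e)$ lie in one primitive subdigraph of $G_\gamma^\circ$, and hence in one new block. ∎

### 4.5 Templates without a Switch

**Proposition 4.9.** *Let $\Gamma$ be a finite $\Sigma$-structure with $d$ elements and no switch. Let $X$ be an unsolvable $\Gamma$-instance and $V$ a set of its elements. Then all but at most $2^{d+1}|V|$ of the role assertions with both ends in $V$ can be dropped without making $X$ solvable.*

*Proof.* Take these assertions as the edges. We grow a set $K$ of edges, starting from $\emptyset$. Let $R$ consist of the restrictions to $V$ of the solutions that $X$ has once the edges outside $K$ are dropped. We stop when $R=\emptyset$.

A *literal* is a condition $t(x)\in U$, with $x\in V$ and $U\subseteq\Gamma$. Two literals are *equivalent* if they hold for the same tuples of $R$. There are at most $2^d|V|$ equivalence classes, and enlarging $K$ can only merge classes. Put $S_e=r_e\cap\mathrm{pr}_{x_ey_e}R$, and repeat the following steps.

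1. Suppose that some $S_e$ is not subdirect, so that some $a\in D_x$ at an end $x$ of $e$ has no neighbour. Add $e$ to $K$. This merges the classes of $t(x)\in\{a\}$ and $t(x)\in\emptyset$.
2. Otherwise, draw an arc from the class of $t(x)\in U$ to the class of $t(y)\in U'$ whenever $U+L\subseteq U'$ for a link $L$ from $x$ to $y$. If there is a simple directed cycle through $\ell\ge2$ classes, add to $K$ the at most $\ell$ edges used by its arcs. Each arc becomes a valid implication, so the $\ell$ classes merge.

Each step adds at most twice as many edges as it removes classes. So $|K|\le2^{d+1}|V|$ throughout.

Suppose that $R\ne\emptyset$ and neither step applies. Then all literals on a closed walk of arcs are equivalent. The two sides of a block of $S_e$ form such a walk, which gives (B1).

For (B2), let $U_m$ be the set of values on level $m$ reachable from a given vertex of $G_\gamma$. Then $U_m+L_m\subseteq U_{m+1}$, so the literals $t(x_m)\in U_m$ are equivalent. Every arc of $G_\gamma$ is a projection of a tuple of $R$, so no arc enters the reachable set from outside. This set is therefore the whole component.

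The system is thus balanced, and Proposition 4.8 gives a solution of $X$. This contradiction shows that the process ends with $R=\emptyset$. ∎

*Proof of Theorem 3.1.* If some template has a short switch, Proposition 4.2 gives the third case. Assume that none does. Then no template has a switch.

Let $\mathcal A$ be consistent and entail $C(a)$, and choose $\tau$ by Proposition 4.1(1). Given a set $V$ of individuals, apply Proposition 4.9 to $\mathcal A^\Gamma$ for each $\tau$-template $\Gamma$, and take the union of the retained assertions. Thus all but $O(|V|)$ role assertions inside $V$ can be dropped while preserving $C(a)$. This proves the statement on justifications. Taking all individuals for $V$ gives $m_q(n)=O(n)$.

Let $\Gamma^+$ be the template $\Gamma$ with a new unary relation $\{\rho\}$. It has *finite duality* if every structure without a homomorphism to it has a substructure of bounded size without one. If every $\Gamma^+$ has finite duality, then $m_q(n)=O(1)$ by Proposition 4.1(1).

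Otherwise, fix a $\Gamma^+$ without finite duality. Let $L_k$ have the elements $0,\dots,k$, with full unary relations and with all binary relations equal to $\{(i,j):|i-j|\le1\}$. Obtain $P_k$ from $L_k\times\Gamma^+\times\Gamma^+$ by identifying $(0,b,c)$ with $(0,b,c')$, and $(k,b,c)$ with $(k,b',c)$, for all $b,b',c,c'$. Larose et al. (2007, Theorem 2.5 and Section 4) show that $\Gamma^+$ has finite duality iff some $P_k$ maps to it.

Add a disjoint copy of $\Gamma$ to $P_k$ and identify all elements $(i,\rho,\rho)$ with $\rho$. This is an unsolvable instance with $O(k)$ elements. Consider fewer than $k$ of its assertions outside $\Gamma$, and choose a preimage of each in the product. For some $j\in\{1,\dots,k\}$, no chosen preimage joins first coordinates $j-1$ and $j$. Sending $(i,b,c)$ to $b$ for $i<j$, and to $c$ for $i\ge j$, satisfies all these assertions. By Proposition 4.1(2), $m_q(n)=\Omega(n)$.

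Finally, the templates are computable, short switches can be recognized, and finite duality is decidable (Larose et al., 2007). ∎

### 4.6 Module Extraction

**Theorem 4.10.**

1. *Let $q$ be a $\mathcal{SHI}$ query with $m_q(n)=O(n)$. Given a consistent ABox with $n$ individuals and an individual $a$, a $q$-module of size $O(n)$ can be computed in polynomial time with an oracle for $q$. The oracle is called only on consistent ABoxes of size $O(n)$.*
2. *There is an $\mathcal{ALCI}$ query with $m_q(n)=O(n)$ and coNP-hard instance checking for which, unless NP = RP, no polynomial-time algorithm computes $q$-modules of size $O(n^{2-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* (1) No template has a switch, by Proposition 4.2. For every template $\Gamma$, run the process of Proposition 4.9 on $\mathcal A^\Gamma$, with $V$ the set of individuals, until $R=\emptyset$ or no step applies. Return all concept assertions and all selected role assertions of $\mathcal A$. By Proposition 4.1(1), this is a module.

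The process needs only the projections of $R$ to pairs of variables. Each membership in such a projection is the solvability of an instance of size $O(n)$, obtained by identifying two variables with elements of $\Gamma$. Proposition 4.1(2) turns this into an oracle call.

(2) Let $H$ have the elements $0$, $1$, $100$, $010$, $001$ and $\star$. For $i=1,2,3$, the role $r_i$ relates each triple to its $i$-th bit, and $\star$ to $\star$. The role $s$ contains all pairs except $(\star,\star)$.

The $r_i$ are partial functions, so they have no switch. A switch of $s$ would make $\{\star\}$ projective in a larger subuniverse. Consider the ternary operation that returns $\star$ if at least two arguments are $\star$, and otherwise returns the first argument different from $\star$. It is idempotent and preserves $H$, and it rules out such a switch.

Let $\Sigma=\{r_1,r_2,r_3,s\}$. For all $r\in\Sigma$ and $(b,c)\notin r^H$, take the axioms
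$$\neg C\sqsubseteq\bigsqcup_{h\in H}Z_h,\qquad \neg C\sqsubseteq\forall r.\neg C\sqcap\forall r^-.\neg C,\qquad Z_b\sqcap\exists r.Z_c\sqsubseteq\bot .$$
Every ABox is consistent, and it entails $C(a)$ iff the connected component of $a$ does not map to $H$. Proposition 4.9, together with a spanning tree of this component, gives $m_q(n)=O(n)$.

Positive 1-in-3-SAT is NP-complete (Schaefer, 1978), and its instances can be made connected by adding clauses with fresh variables. So from any Boolean formula we can build a connected ABox over $r_1,r_2,r_3$ that maps to $H$ while avoiding $\star$ iff the formula is satisfiable. Otherwise all its individuals are forced to $\star$. Call this ABox the *gadget* of the formula. Adding an $s$-loop to it shows coNP-hardness.

Suppose that the algorithm exists. Let $\phi$ be a formula with exactly one model, and let $k$ be a power of two. Let $h=(h_1,h_2)$ be an $\mathbb F_2$-linear map from assignments of the first $i$ variables to $[k]\times[k]$. For each $j\in[k]$, build a row gadget for $\phi\wedge(h_1\ne j)$ and a column gadget for $\phi\wedge(h_2\ne j)$. Join every row gadget to every column gadget by one $s$-assertion.

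Exactly one row and one column are forced to $\star$. So every module contains the $s$-assertion indexed by the hash value of the model's prefix. The ABox has $k\cdot\mathrm{poly}(|\phi|,\log k)$ individuals. For a sufficiently large $k$, polynomial in $|\phi|$, the algorithm therefore retains at most $k^2/100$ of the $s$-assertions.

We maintain a list of at most $k^2/10$ prefixes of length $i$ that contains the true one. With probability at least $1/2$, a random $h$ has at most $k^2/100$ colliding pairs on the list, and this can be checked. At most $k^2/50$ prefixes then hash to a retained assertion. Keep these, extend each by both values of the next variable, and repeat. This finds the model in expected polynomial time, so NP = RP by Valiant and Vazirani (1986). ∎

## 5. Module Size with Equality

In $\mathcal{SHIQ}$, number restrictions can force individuals to be equal. A TBox can use this to verify a grid, and so to restrict a role's effect to $\sqrt n$ individuals.

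**Theorem 5.1.** *There is a $\mathcal{SHIQ}$ query with $m_q(n)=\Theta(n^{3/2})$.*

*Proof.* Let $\Sigma=\{h,v,s,r,\mathit{End}\}$. The TBox makes $h,h^-,v,v^-,s$ functional and contains, for $i=1,2,3$:

$$\begin{gathered}
\neg C\sqsubseteq X\sqcap Y\sqcap U\sqcap K\sqcap K',\qquad \top\sqsubseteq Z_1\sqcup Z_2\sqcup Z_3,\\
X\sqsubseteq G\sqcap\forall h.X\sqcap\forall v^-.\bot,\qquad Y\sqsubseteq G\sqcap\forall v.Y\sqcap\forall h^-.\bot,\\
\exists h^-.(G\sqcap\exists v^-.Z_i)\sqcap\exists v^-.(G\sqcap\exists h^-.Z_i)\sqsubseteq G,\qquad G\sqcap\exists h^-.\exists v^-.U\sqsubseteq U,\\
K\sqcap U\sqsubseteq P\sqcup\forall v.\forall h.K,\qquad K'\sqsubseteq P'\sqcup\forall s.K',\\
(K\sqcup K')\sqcap \mathit{End}\sqsubseteq\bot,\qquad P\sqcap\exists r.P'\sqsubseteq\bot .
\end{gathered}$$

*Lower bound.* Take the grid $\{0,\dots,k\}^2$, with horizontal $h$-edges, vertical $v$-edges and origin $a$. Add an $s$-path $a=w_0,\dots,w_{k^2}$. Assert $\mathit{End}$ at $(k,k)$ and $w_{k^2}$, and assert $r((i,i),w_j)$ for all $i<k$ and $j<k^2$. This ABox is consistent, with $C$ true everywhere.

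Under $\neg C(a)$, the diagonal lies in $U$. So $P$ holds at some $(i,i)$ with $i<k$, and $P'$ holds at some $w_j$ with $j<k^2$. This is contradictory, so $C(a)$ is entailed.

If $r((i,i),w_j)$ is removed, there is a countermodel with $P=\{(i,i)\}$ and $P'=\{w_j\}$. In it, $K$ and $K'$ hold on the initial segments ending at these two elements. Thus $k^3$ assertions are indispensable, on $O(k^2)$ individuals.

*Upper bound.* *Fold* the ABox by merging individuals until the five functionality axioms hold. All other axioms are preserved when an interpretation is pulled back along a homomorphism. So $C(a)$ fails to be entailed iff the folded ABox can be expanded to a model with $\neg C(a)$.

In the folded ABox, $h$ and $v$ are partial injections. Let $X_0$ and $Y_0$ be the sets reachable from $a$ along $h$ and along $v$. Let $G_0$ be the least superset of $X_0\cup Y_0$ that contains $z$ whenever $h^{-1}z,v^{-1}z\in G_0$ and the elements $v^{-1}h^{-1}z$ and $h^{-1}v^{-1}z$ exist and are equal. Let $U_0$ be the least set that contains $a$ and every $z\in G_0$ with $v^{-1}h^{-1}z\in U_0$. In every countermodel, these four sets are contained in $X,Y,G,U$.

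Put into $\mathcal M$ the two assertions responsible for each merge. Add one preimage of every $h$-, $v$-, $s$- and $\mathit{End}$-assertion of the folded ABox. These are $O(n)$ assertions, and they produce the same folding. If an element of $X_0$ has a $v$-predecessor, or an element of $Y_0$ has an $h$-predecessor, then $\mathcal M$ already entails $C(a)$.

Otherwise, define the *coordinates* of $z$ as the lengths of the maximal backward $h$-path and $v$-path from $z$. By induction on the definition of $G_0$, every $z\in G_0$ has finite coordinates $(i,j)$. Moreover, its predecessors $h^{-1}z$ and $v^{-1}z$, where they exist, lie in $G_0$ and have coordinates $(i-1,j)$ and $(i,j-1)$. Hence $U_0$ is a sequence of elements with coordinates $(0,0),(1,1),\dots$, and $G_0$ contains the whole square below the last of them. This gives $|U_0|=O(\sqrt n)$.

Add to $\mathcal M$ one preimage of every $r$-assertion that starts in $U_0$. Now $|\mathcal M|=O(n^{3/2})$. Suppose that the folding of $\mathcal M$ expands to a countermodel. Change it as follows.

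- Let $C$ fail only at $a$.
- Replace $X,Y,G,U$ by $X_0,Y_0,G_0,U_0$, and $P$ by $P\cap U_0$.
- Let $Z_1,Z_2,Z_3$ be a partition that separates $v^{-1}h^{-1}z$ from $h^{-1}v^{-1}z$ whenever they differ. These pairs form a graph of maximum degree two, so such a partition exists.

All axioms still hold. They continue to hold when the missing $r$-assertions are restored, because none of them starts in $P$. So $\mathcal M$ is a $q$-module. ∎

## 6. Related Work

Guo and Heflin (2006), Wandelt and Möller (2012) and Xu et al. (2013) give methods for dividing an ABox, and they measure the resulting parts experimentally. Justifications, on which the modules of Xu et al. are based, are studied by Kalyanpur et al. (2007). Bienvenu et al. (2026) analyse the complexity of deciding whether a fact belongs to a minimal support. These works do not classify how module size grows. The connection between ontologies and CSPs is due to Lutz and Wolter (2017) and Bienvenu et al. (2014). Together with Larose et al. (2007), it accounts for the bounded case of Theorem 3.1. The gap between linear and quadratic size is the new part.

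The closest gap theorems concern the non-redundancy of binary constraints (Bessiere et al., 2020) and their approximate sparsification (Butti and Živný, 2020). Both require a subinstance to represent *every* assignment. This needs quadratic size already for directed reachability, where modules are linear. A module has to preserve only one entailment, so the criterion depends on what the other constraints can force.

Chen et al. (2020) prove conditional lower bounds on the compression of list homomorphism problems, and Berkman and Haviv (2025) transfer them to projective core graphs. The former combine an induced path on four vertices with disjunctions, as a short switch does. Proposition 4.9 is a converse for the size of unsolvable subinstances: without this pattern, linear size always suffices.

Several tools are borrowed. Balanced systems adapt the Prague instances of Barto and Kozik (2014). Proposition 4.6 and Cases 1 and 3(b) follow their absorption and pointing arguments. Projective subuniverses go back to Marković et al. (2012), and the division into cases follows Zhuk (2021). Proposition 4.7 and Cases 2 and 3(a) are what allow the argument to pass through hard and affine parts of an algebra.

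Exponential structures are used for CSPs with a promise by Guzmán-Pro and Martin (2025). The pruning in Theorem 4.10 is in the spirit of Sivakumar (1999). The test for closed grid cells in Section 5 follows Lutz and Wolter (2017).

## 7. Discussion and Outlook

We have determined, up to constant factors, how large ABox modules must be for every $\mathcal{SHI}$ instance query over consistent data. The results separate three reasons for a bulky module. The ontology may contain a switch, in which case no method avoids quadratic size. A linear module may exist but be hard to find without a reasoner. Finally, equality can produce an intermediate growth rate that $\mathcal{SHI}$ does not have.

The bounds are for the worst case, and the constants obtained from the templates are large. Since size is measured against the number of individuals, the linear bound guarantees a saving only on dense data. It remains to determine the exact complexity of deciding the trichotomy, and which growth rates occur in $\mathcal{SHIQ}$.
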